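# Sharp Constraint Tightening for Independent Student-t Process Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Controllers based on Gaussian processes tighten a state constraint by a multiple of the propagated standard deviation. When each output is instead modeled by an independent Student-t process, the propagated error is not Student-t, and the correct multiple is unclear. We determine it. For more than six degrees of freedom, in every dimension and at every threshold, the tail of a unit-variance combination of independent Student-t variables is maximized by equal weights on a subset of the variables. Over all dimensions, the worst case is the Gaussian limit exactly when the threshold is at most $\sqrt3$. Beyond an explicit threshold, which tends to $\sqrt3$ as the data grow, it is a single Student-t variable. Thus one scalar, independent of the system and the horizon, makes linear covariance propagation valid, and no smaller scalar does.**

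## I. Introduction

A controller that uses learned dynamics must convert model uncertainty into safety margins. With Gaussian Process Regression (GPR), one linearizes the dynamics, propagates a covariance matrix and multiplies the resulting standard deviation by a normal quantile [1]. This works because sums of independent Gaussian errors are Gaussian.

Papadimitriou and Sojoudi [2] replace GPR by Student-t Process Regression (TPR) [3], whose posterior variance reacts to outliers. They assign an independent process to each state coordinate and propagate boxes by Minkowski addition. Their theoretical multiplier grows with a covering number, and their simulations replace it by 2. Once a constraint or the dynamics mixes coordinates, the error in this model is a sum of independent Student-t variables. We ask how many propagated standard deviations then guarantee a prescribed risk.

Such sums have the Behrens–Fisher distribution. Formulas for given weights appear in [4]–[6], and Taraldsen [7] recently proved frequentist validity of the associated intervals. These works do not identify the worst weights. At fixed variance, moments and entropies of sums of Gaussian mixtures are monotone under majorization [8], [9]. This gives tail bounds through Markov's inequality, but not sharp ones. The peakedness theorems of [10], [11] fix the $\ell_1$ norm of the weights rather than the variance.

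The closest results are those of Bakirov and Székely on Gaussian quadratic forms [12] and on the t-statistic of Gaussian observations with unequal variances [13]. In [13], equal variances on a subset are extremal, and $\sqrt3$ also appears. That statistic has one random denominator, whereas each of our summands has its own. We take from these works the strategy of moving weight between two summands and using unimodality.

Our contributions are *1)* the exact worst-case tail in every dimension, *2)* a description of its transition from Gaussian to Student-t, and *3)* the optimal tightening constant for control. The main tool is a complex contour along which an oscillatory Fourier integral becomes an integral against a positive measure.

Notation: Vectors and matrices are bold, $G$ is a standard normal variable, and $\mathrm i$ is the imaginary unit. The Bessel functions are $J_\alpha,Y_\alpha,K_\alpha$. We write $D=\omega\,d/d\omega$ and $\mathcal S=\{\omega\ne0:0\le\arg\omega\le\pi/4\}$. The *upper edge* of $\mathcal S$ is the ray $\arg\omega=\pi/4$.

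## II. Problem Formulation

As in [2], consider
$$\mathbf x_{t+1}=\mathbf h(\mathbf z_t)+\mathbf g(\mathbf z_t),\qquad \mathbf z_t=[\mathbf x_t,\mathbf u_t],\quad \mathbf x_t\in\mathbb R^d,$$
with $\mathbf h$ known and $\mathbf g$ estimated by a posterior mean $\boldsymbol\mu_n$. Put $\mathbf e=\mathbf g-\boldsymbol\mu_n$. The linearized deviation from a nominal trajectory $\bar{\mathbf z}_t$ of the estimated system obeys
$$\boldsymbol\Delta_{t+1}=\mathbf A_t\boldsymbol\Delta_t+\mathbf e(\bar{\mathbf z}_t),\qquad\boldsymbol\Delta_0=\mathbf 0,\tag{1}$$
where $\mathbf A_t$ may include feedback. The first step is exact. At later steps the linearization error needs a separate bound, which we do not study.

Let $\boldsymbol\Sigma_t$ be the posterior covariance of $\boldsymbol\Delta_t$, and let $0<\delta<1/2$. We seek the smallest $r$ for which
$$\mathbb P\left(\mathbf c^T\boldsymbol\Delta_t>r\sqrt{\mathbf c^T\boldsymbol\Sigma_t\mathbf c}\right)\le\delta\tag{2}$$
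for all systems, times and directions $\mathbf c$. Probabilities are conditional on the data.

## III. Model Estimation

Give each $g_i$ an independent Student-t process prior with $\nu_0>2$ degrees of freedom, with the noise included in the kernel as in [2], [3]. After $n$ observations, the errors $e_i$ are independent centered Student-t processes with $\nu=\nu_0+n$ degrees of freedom. We assume $\nu>6$, which holds for every prior once $n\ge4$.

A linear combination of values of one $e_i$ is again Student-t. Grouping the terms of (1) by output therefore gives
$$\mathbf c^T\boldsymbol\Delta_t\overset{d}{=}\sum_{i=1}^da_iT_i,\qquad\|\mathbf a\|_2^2=\mathbf c^T\boldsymbol\Sigma_t\mathbf c,\tag{3}$$
where the $T_i$ are independent Student-t variables with $\nu$ degrees of freedom, *scaled to unit variance*. Define
$$p_j(r)=\mathbb P\left(\frac{T_1+\dots+T_j}{\sqrt j}>r\right),\qquad p_\infty(r)=\mathbb P(G>r).$$
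The central limit theorem gives $p_j\to p_\infty$.

## IV. Theoretical Analysis

*Theorem 4.1:* For every $\nu>6$, $d\ge1$ and $r>0$,
$$\max_{\|\mathbf a\|_2=1}\mathbb P\left(\sum_{i=1}^da_iT_i>r\right)=\max_{1\le j\le d}p_j(r).$$

*Theorem 4.2:* Let $\nu>6$, $p^*=\sup_jp_j$ and $r_\nu=\sqrt{3(\nu-2)/(\nu-6)}$.

1. If $0<r\le\sqrt3$, then $p^*(r)=p_\infty(r)$.
2. If $r>\sqrt3$, then $p_j(r)<p_{j-1}(r)$ whenever $j\ge2$ and $j>24/[(\nu-6)(r^2-3)]$. In particular, the supremum is attained and exceeds $p_\infty(r)$.
3. If $r\ge r_\nu$, then $p^*(r)=p_1(r)$.

The proofs use five lemmas.

### A. Bessel Function Estimates

For $\eta>4$ and $\operatorname{Re}\omega>0$, put
$$\varphi_\eta(\omega)=\frac{2^{1-\eta/2}}{\Gamma(\eta/2)}\,\omega^{\eta/2}K_{\eta/2}(\omega),\qquad\psi_\eta=-\log\varphi_\eta,\qquad N_\eta=D\psi_\eta .$$
The function $\varphi_\eta$ has no zeros in this half-plane. On the positive axis, $\varphi_\nu$ is the characteristic function of $T_i/\sqrt{\nu-2}$. The Bessel recurrences [14] give
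$$\varphi_{\eta+2}'=-\frac{\omega}{\eta}\varphi_\eta,\qquad\varphi_{\eta+2}=\left(1+\frac{N_\eta}\eta\right)\varphi_\eta,\tag{4a}$$
$$DN_\eta=N_\eta^2+\eta N_\eta-\omega^2.\tag{4b}$$
The standard expansions of $K_\alpha$ give, in $\mathcal S$ and with $c_\eta$ real,
$$N_\eta=\frac{\omega^2}{\eta-2}-\frac{\omega^4}{(\eta-2)^2(\eta-4)}+o(\omega^4)\quad(\omega\to0),\tag{5a}$$
$$N_\eta=\omega-\tfrac{\eta-1}2+O(\omega^{-1}),\quad\psi_\eta=\omega-\tfrac{\eta-1}2\log\omega+c_\eta+o(1)\quad(\omega\to\infty).\tag{5b}$$
Grosswald's formula [15] states that
$$N_\eta=\int_0^\infty\frac{\omega^2}{x^2+\omega^2}\,w_\eta(x)\,dx,\qquad w_\eta(x)=\frac4{\pi^2x\,[J_{\eta/2}^2(x)+Y_{\eta/2}^2(x)]}.\tag{6}$$
The weight $w_\eta$ increases from $0$ to $2/\pi$ [14, §13.74]. Integration by parts gives $N_\eta/\omega=\int\arctan(\omega/x)\,dw_\eta(x)$, and hence
$$C_\eta:=DN_\eta-N_\eta=\int_0^\infty\frac{x\omega^2}{x^2+\omega^2}\,dw_\eta(x).\tag{7}$$
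At nonreal points of $\mathcal S$, the fraction $\omega^2/(x^2+\omega^2)$ lies in the open first quadrant, and so does $N_\eta$.

Call $F$ *sector-positive* if it is analytic near $\mathcal S$, real on the positive axis, and has $\operatorname{Im}F>0$ elsewhere in $\mathcal S$. The following test is a variant of Jack's lemma [16].

*Lemma 4.3:* Let $F$ be analytic near $\mathcal S$ and real on the positive axis, with $\liminf\operatorname{Im}F\ge0$ as $\omega\to0$ and as $\omega\to\infty$ in $\mathcal S$. Suppose that $\operatorname{Im}F>0$ at each point of the upper edge where $DF\in(-\infty,0]$. Then $F$ is sector-positive.

*Proof:* Otherwise, by the minimum principle, $\operatorname{Im}F$ attains a nonpositive minimum over $\mathcal S$ on the upper edge. There its derivative in $\log|\omega|$, which is $\operatorname{Im}DF$, vanishes. Its derivative in $\arg\omega$, which is $\operatorname{Re}DF$, is nonpositive. This contradicts the hypothesis. ∎

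*Lemma 4.4:* The function $F=N_\eta-\psi_\eta-\frac{\eta-1}2\log(1+N_\eta/\eta)$ is sector-positive.

*Proof:* By (5), $\operatorname{Im}F\to0$ at both ends of $\mathcal S$. Differentiating (4b) gives $DC_\eta=(2N_\eta+\eta+1)C_\eta-(\eta-1)N_\eta$, so
$$DF=\frac{DC_\eta}{2(\eta+N_\eta)},\qquad DC_\eta=\int_0^\infty\frac{2x^3\,dw_\eta(x)}{\omega^2+2x^2+x^4\omega^{-2}}.$$
Both $DC_\eta$ and $\eta+N_\eta$ have positive real part. Thus $DF$ never belongs to $(-\infty,0]$, and Lemma 4.3 applies. ∎

### B. A Contour Without Oscillation

*Definition 4.5:* A function $\Psi$ is *admissible* if

(i) $\Psi(\omega)=\frac12\int_0^\infty\log(1+\omega^2/x^2)\,\rho(dx)$ for a positive measure $\rho$ with $v(\Psi):=\int x^{-2}\rho(dx)<\infty$;

(ii) $\Psi(\omega)/\omega$ has a finite positive limit as $\omega\to\infty$ in $\mathcal S$;

(iii) $D\Psi-\Psi$ is sector-positive.

By (i), $|D\Psi|\le v(\Psi)|\omega|^2$ on $\mathcal S$, and $D\Psi\sim v(\Psi)\omega^2$ at zero. Admissibility is preserved by sums, positive multiples and dilations of $\omega$. By (5), (6) and Lemma 4.4, $\psi_\nu$ is admissible with $v(\psi_\nu)=1/(\nu-2)$.

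*Lemma 4.6:* Let $\Psi$ be admissible and put
$$I(q)=\int_0^\infty\omega^3\sin(q\omega)e^{-\Psi(\omega)}\,d\omega .$$
There is $q^*=q^*(\Psi)>0$ with $I(q^*)=0$, $I'(q^*)<0$ and $\{q>0:I(q)<0\}=(q^*,\infty)$. For every sector-positive $F=O(1+|\omega|^2)$,
$$\int_0^\infty F(\omega)\,\omega^3\sin(q^*\omega)e^{-\Psi(\omega)}\,d\omega<0.\tag{8}$$

Constant-phase contours are classical for stable laws [17]. Here we make the whole differential real, and find the contour by a shooting argument of Ważewski type.

*Proof:* Write $\omega=e^{\ell+\mathrm i\theta}$, so that $\mathcal S$ is the strip $0\le\theta\le\pi/4$. Set
$$\Omega=\omega^4e^{\mathrm iq\omega-\Psi},\qquad W(\omega)=\int_0^\omega\Omega(s)\,\frac{ds}s,\qquad\Theta=4\theta+q\operatorname{Re}\omega-\operatorname{Im}\Psi .$$
Here $\Theta$ is a continuous argument of $\Omega$. By (ii), $\Omega$ decays exponentially as $|\omega|\to\infty$ in $\mathcal S$, and $W$ is bounded. Integration at fixed $\theta$ gives
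$$\operatorname{Im}W=\int_{-\infty}^\ell|\Omega|\sin\Theta\,d\ell'.\tag{9}$$
On the lower edge $\partial_\ell\Theta=q\omega>0$. On the upper edge, (iii) gives
$$\partial_\ell\Theta<\Theta-\pi.\tag{10}$$
Consider the unit-speed flow
$$\dot\ell=-\cos\Theta,\qquad\dot\theta=\sin\Theta,$$
with time parameter $\tau$. Its direction angle is $\pi-\Theta$, and $\dot W=-|\Omega|$. Hence $\operatorname{Im}W$ is constant along orbits, and no orbit meets itself.

*Step 1: An orbit from the origin.* Let $q>0$. As $\ell\to-\infty$ we have $\Theta\to4\theta$, and on the upper edge $\Theta=\pi+q|\omega|/\sqrt2+O(|\omega|^2)$. For all sufficiently negative $\ell$, (9) therefore shows that $\operatorname{Im}W$ is positive at $\theta=3\pi/16$ and negative at $\theta=\pi/4$. Between these angles, $\partial_\theta\operatorname{Im}W=\operatorname{Re}\Omega<0$.

The zeros of $\operatorname{Im}W$ in this region thus form a graph over $\ell$. The graph is part of an orbit, and $|\pi-\Theta|<\pi/2$ on it. All estimates are locally uniform in $q$, so the graph depends continuously on $q$. Let $\Gamma_q$ be this orbit, stopped if it reaches an edge.

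*Step 2: Exits are transversal.* Suppose that $\Gamma_q$ reaches the upper edge at time $\tau_1$. We use Hopf's secant argument [18]. Choose $\tau_0$ on the initial graph so that all later points lie strictly to its right. For $\tau_0\le\tau\le\tau'\le\tau_1$, the direction of the chord from time $\tau$ to time $\tau'$ has a continuous angle $\chi(\tau,\tau')$, equal to $\pi-\Theta$ on the diagonal.

Chords from $\tau_0$ point to the right, so $|\chi(\tau_0,\tau_1)|<\pi/2$. Chords ending at $\tau_1$ point upward, so $\chi(\tau,\tau_1)\in(0,\pi)$ for all $\tau<\tau_1$. Consequently,
$$\Theta\le\pi\quad\text{at an upper exit}.\tag{11}$$

At any point where $\dot\theta=0$, we have $\ddot\theta=-\partial_\ell\Theta$. At an upper exit this would be positive by (10) and (11), which is impossible for an orbit arriving from below. At a lower exit it would be negative, which is also impossible. All exits are therefore transversal. It follows that the disjoint sets $Q_+$ and $Q_-$ of parameters $q$ giving an upper or a lower exit are open.

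*Step 3: Orbits that do not exit.* Along such an orbit $\int|\Omega|\,d\tau<\infty$, since $W$ is bounded. The speed is one and $|\Omega|$ is bounded below on compact parts of the strip, so $|\ell|\to\infty$. Moreover, $W$ is negative and decreasing along the orbit, whereas $W\to0$ as $\ell\to-\infty$. Hence $\ell\to+\infty$.

*Step 4: Shooting.* By (i) and (ii), $|\Psi|/|\omega|$ is bounded on $\mathcal S$. For large $q$ we thus have $\Theta>\pi$ on the entire upper edge. By (11), $Q_+$ is bounded.

Next put $\epsilon=v(\Psi)^{-1/2}$. For $|\omega|\le\epsilon$ and $\theta>0$, we have $0<\operatorname{Im}\Psi\le\theta$. If $0<q<\pi/(2\epsilon)$, then $0<\Theta<\pi$ on $\{|\omega|\le\epsilon,\ \theta\le\pi/8\}$, so $\operatorname{Im}W>0$ there. On the arc $\{|\omega|=\epsilon,\ \theta\ge\pi/8\}$, (9) gives $\operatorname{Im}W>0$ for $q=0$, and hence for small $q$.

For small $q$, therefore, $\Gamma_q$ can meet neither the arc $|\omega|=\epsilon$ nor the lower edge inside it. By Step 3 it exits through the upper edge, so $Q_+\neq\emptyset$. The number $q^*=\sup Q_+$ belongs to neither open set. Thus $\Gamma_{q^*}$ joins $0$ to $\infty$ in the interior of $\mathcal S$.

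*Step 5: Moving the integral.* At $q=q^*$, Cauchy's theorem gives, for analytic $F=O(1+|\omega|^2)$,
$$\int_0^\infty F\,\Omega\,\frac{d\omega}\omega=-\int_{\Gamma_{q^*}}F\,|\Omega|\,d\tau .$$
Taking imaginary parts proves (8) and, with $F=1$, gives $I(q^*)=0$. Taking real parts with $F=\omega$ gives $I'(q^*)<0$.

*Step 6: The sign of $I$.* It remains to show that $I(q_1)<0$ implies $I(q)<0$ for all $q>q_1$. This is related to the bell-shape theorem of [19]. We derive it from Yamazato's theorem that every self-decomposable law on $\mathbb R$ is unimodal [20].

By (i), $e^{-\Psi(\omega)}=\mathbb Ee^{-\omega^2V/2}$, where $V$ is a limit in law of sums of independent gamma variables. By (ii), $V>0$ almost surely. Let $\Lambda_q=q^2/G^2$ be independent of $V$. This is a $\frac12$-stable variable whose density at $y>0$ is $\pi^{-1}\int_0^\infty\omega\sin(q\omega)e^{-y\omega^2/2}d\omega$.

The difference $\Lambda_q-V$ is self-decomposable, and its smooth density $f_q$ satisfies $f_q'(0)=-I(q)/(2\pi)$. If $f_{q_1}'(0)>0$, unimodality gives $f_{q_1}'\ge0$ on $(-\infty,0]$. Since $\Lambda_q$ has the law of an independent sum $\Lambda_{q_1}+\Lambda_{q-q_1}$, we obtain $f_q'(0)=\mathbb Ef_{q_1}'(-\Lambda_{q-q_1})>0$. ∎

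*Lemma 4.7:* Let $\Psi_\lambda$ be a continuously differentiable family of admissible functions. Suppose that $-\partial_\lambda\Psi_\lambda$ is sector-positive and $O(1+|\omega|^2)$, with this bound and the limit in (ii) locally uniform in $\lambda$. Then $q^*(\Psi_\lambda)$ is strictly decreasing. Moreover, every admissible $\Psi$ satisfies
$$q^*(\Psi)^2\le3v(\Psi).\tag{12}$$

*Proof:* At $q=q^*$, Lemma 4.6 gives $\partial_qI<0$ and $\partial_\lambda I<0$. The implicit function theorem yields a decreasing local branch of zeros at which $I$ changes sign. This branch must be $q^*(\Psi_\lambda)$.

For (12), take $\Psi_\lambda(\omega)=\lambda^{-2}\Psi(\lambda\omega)$. Then $-\partial_\lambda\Psi_\lambda=\lambda^{-3}(2\Psi-D\Psi)(\lambda\omega)$, and
$$D(2\Psi-D\Psi)=2\int\left(\frac{\omega^2}{x^2+\omega^2}\right)^2\rho(dx).$$
Radial integration shows that $2\Psi-D\Psi$ is sector-positive, and positive on the real axis. On that axis $\Psi_\lambda$ increases to $v(\Psi)\omega^2/2$ as $\lambda\downarrow0$. By dominated convergence, $I(q)$ tends to a positive multiple of $3v(\Psi)-q^2$. If $q^2>3v(\Psi)$, then $q>q^*(\Psi_\lambda)>q^*(\Psi)$ for small $\lambda$. ∎

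### C. Transferring Variance Between Two Outputs

From now on, put $m=\nu-2>4$ and $\kappa=\nu-4>2$.

*Lemma 4.8:* Fix $B>0$. For $0<\xi<B/2$, let $b_1=B/2+\xi$, $b_2=B/2-\xi$ and $a_i=\sqrt{b_i}$. Then
$$\partial_\xi\big[\varphi_\nu(a_1\omega)\varphi_\nu(a_2\omega)\big]=\frac{\xi\omega^4}{m^2\kappa}\,e^{-\Psi_\xi(\omega)},\tag{13}$$
where the family $\Psi_\xi$ satisfies the hypotheses of Lemma 4.7 and $v(\Psi_\xi)=B/(\nu-6)$.

*Proof:* Write $L_i=N_m(a_i\omega)$, $L=L_1+L_2$ and $\psi=\psi_m(a_1\omega)+\psi_m(a_2\omega)$. By (4a), the left side of (13) equals $\omega^2e^{-\psi}(L_1-L_2)/(2m^2)$. Thus (13) holds with
$$Z=\frac{2\xi\omega^2}{L_1-L_2},\qquad\Psi_\xi=\psi+\log(Z/\kappa).$$
Subtracting the two instances of (4b) gives
$$DZ=Z(Z-L-\kappa),\qquad D\Psi_\xi=Z-\kappa.\tag{14}$$
By (5), $Z=\kappa+B\omega^2/(\nu-6)+o(\omega^2)$ at zero and $Z=(a_1+a_2)\omega+O(\omega^{-1})$ at infinity. In particular, (ii) holds.

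*Property (i).* By (6) and (7),
$$\frac1Z=\frac1{4\xi}\int_{b_2}^{b_1}\int_0^\infty\frac{d(xw_m(x))}{x^2+b\omega^2}\,db,$$
which is a nonzero Stieltjes function of $s=\omega^2$. The reciprocal of such a function has the form $c_0+c_1s+\int s(x^2+s)^{-1}\rho(dx)$ with $c_0,c_1\ge0$ and $\rho$ a positive measure [21, Theorem 7.3]. The expansions of $Z$ give $c_0=\kappa$ and $c_1=0$. With (14), this proves (i) and the value of $v(\Psi_\xi)$. It also shows that
$$\operatorname{Re}Z\ge\kappa>2,\qquad\operatorname{Im}Z\ge0\qquad\text{on }\mathcal S.\tag{15}$$

*Property (iii).* Let $E=D\Psi_\xi-\Psi_\xi$. It tends to zero at the origin, and $\operatorname{Im}E=\kappa\arg\omega+o(1)$ at infinity. Consider a point of the upper edge where $DE=-\lambda\le0$, and put $K=\kappa+\lambda$. By (14),
$$Z+K/Z=m-1+L.$$
At this point, therefore,
$$\operatorname{Im}E=\operatorname{Im}(L-\psi)-\big[\arg Z+K\operatorname{Im}(1/Z)\big].\tag{16}$$

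For $y\ge0$, (15) gives $|Z+y/Z|^2\ge(\operatorname{Re}Z)^2\ge2\operatorname{Re}Z$. Hence
$$\frac d{dy}\left[\arg\left(Z+\frac yZ\right)-y\operatorname{Im}\frac1Z\right]=\frac{\operatorname{Im}Z}{|Z|^2}\left(1-\frac{2\operatorname{Re}Z}{|Z+y/Z|^2}\right)\ge0.$$
Integrating over $[0,K]$ bounds the bracket in (16) by $\arg(m-1+L)$.

For $\zeta$ in the open first quadrant, $y\mapsto\arg(1+y\zeta)$ is strictly increasing and concave on $[0,\infty)$. Also, $\zeta\mapsto\arg(1+\zeta)$ is subadditive on that quadrant. Together with Lemma 4.4, these facts give
$$\operatorname{Im}(L-\psi)\ge\frac{m-1}2\sum_{i=1}^2\arg\left(1+\frac{L_i}m\right)\ge\arg\left(1+\frac{m-1}{2m}L\right)>\arg\left(1+\frac L{m-1}\right),$$
where the last step uses $(m-1)^2>2m$. So $\operatorname{Im}E>0$ at the point considered, and Lemma 4.3 proves (iii).

*Dependence on $\xi$.* Put $F=-\partial_\xi\Psi_\xi$ and
$$M=-\partial_\xi\psi=\frac{L_2}{2b_2}-\frac{L_1}{2b_1}=\xi\int_0^\infty\frac{\omega^4\,w_m(x)\,dx}{(x^2+b_1\omega^2)(x^2+b_2\omega^2)}.$$
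The integrand is a product of two factors in the first quadrant, so $M$ is sector-positive. Direct differentiation gives
$$F=M-\frac1\xi+\frac{DL_1/(2b_1)+DL_2/(2b_2)}{L_1-L_2}.$$
By (4b) and (5), $F\to0$ at the origin. At infinity it equals $\frac12(a_2^{-1}-a_1^{-1})\omega$ plus a real constant plus $o(1)$. All the expansions are locally uniform in $\xi$.

Finally, $F=M-\partial_\xi Z/Z$, while (14) gives $DF=-\partial_\xi Z$. Thus
$$F=M+DF/Z.$$
At a point of the upper edge where $DF\le0$, (15) yields $\operatorname{Im}F\ge\operatorname{Im}M>0$. By Lemma 4.3, $F$ is sector-positive. ∎

*Proof of Theorem 4.1:* Put $b_i=a_i^2$ and $q=r/\sqrt m$. By symmetry and Fourier inversion, the tail probability is
$$U(\mathbf b)=\frac12-\frac1\pi\int_0^\infty\frac{\sin(q\omega)}\omega\prod_{i=1}^d\varphi_\nu(\sqrt{b_i}\,\omega)\,d\omega,\tag{17}$$
a continuous function on the simplex. Vary $b_1,b_2$ as in Lemma 4.8, keeping the other coordinates fixed. Then
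$$\partial_\xi U=-\frac\xi{\pi m^2\kappa}I(q),$$
where $I$ is formed from $\widetilde\Psi_\xi=\Psi_\xi+\sum_{i\ge3}\psi_\nu(\sqrt{b_i}\,\omega)$. Hence $\partial_\xi U>0$ exactly when $q>q^*(\widetilde\Psi_\xi)$. By Lemma 4.7 this threshold decreases with $\xi$. So $U$ is first nonincreasing and then strictly increasing on $[0,B/2]$, with either part possibly empty.

Among the maximizers of $U$, choose one that minimizes $\sum b_i^2$. Suppose it has two unequal positive coordinates. They correspond to some $\xi\in(0,B/2)$, which by maximality lies in the nonincreasing part. Moving to $\xi=0$ gives a maximizer with smaller $\sum b_i^2$, a contradiction. All its positive coordinates are therefore equal. ∎

*Proof of Theorem 4.2:* In the preceding proof, $m\,v(\widetilde\Psi_\xi)=1+4B/(\nu-6)$. By (12), $U$ is strictly increasing in $\xi$ whenever
$$r^2>3+\frac{12B}{\nu-6}.$$
One passes from $j$ equal weights to $j-1$ by distributing the last coordinate among the others in turn. Each transfer increases $\xi$ and has $B\le2/j$. This proves the inequality in 2), and the rest of 2) follows from $p_j\to p_\infty$. For $r>r_\nu$ the inequality applies to every $j\ge2$, which proves 3). The case $r=r_\nu$ follows by continuity of each $p_j$.

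For 1), let $r<\sqrt3$ and suppose that $p^*(r)>p_\infty(r)$. The supremum is then attained at some $j$. By Theorem 4.1, $\mathbf b=(1/j,\dots,1/j,0)$ maximizes $U$ in dimension $j+1$. Let $f$ be the density of the corresponding sum, evaluated at $r$, and let subscripts denote derivatives in $\mathbf b$.

Scaling $\mathbf b$ by $\lambda$ has the same effect as replacing $r$ by $r/\sqrt\lambda$. Differentiating once and twice gives
$$U_1=\frac{rf}2,\qquad\sum_{i,l\le j}b_ib_lU_{il}=-\frac r4(rf'+3f).$$
Applying (4) inside (17) gives
$$U_{j+1}=-\frac{f'}2,\qquad U_{11}=\frac{jm}4(rf+f'),$$
where the first derivative is one-sided.

Maximality implies $U_{j+1}\le U_1$, that is, $rf+f'\ge0$. If $j\ge2$, it also implies $U_{12}\ge U_{11}$. For every $j$, therefore, $\sum b_ib_lU_{il}\ge U_{11}\ge0$, so $rf'+3f\le0$. Together these give $3f\le-rf'\le r^2f$, contradicting $r<\sqrt3$. The case $r=\sqrt3$ follows by continuity. ∎

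## V. Uncertainty Propagation and Control Policy

*Corollary 5.1:* For $\nu>6$, the smallest multiplier for which (2) always holds is
$$r(\delta,d)=\max_{1\le j\le d}p_j^{-1}(\delta).$$
If $\delta\le p_1(r_\nu)$, it equals the single-output quantile $p_1^{-1}(\delta)$ in every dimension. The Gaussian quantile $p_\infty^{-1}(\delta)$ is valid in every dimension if and only if $\delta\ge p_\infty(\sqrt3)\approx0.0416$.

*Proof:* Validity follows from (3) and Theorem 4.1. At $t=1$, with positive posterior variances, a suitable $\mathbf c$ produces any prescribed $\mathbf a$. Hence no smaller multiplier works. The remaining claims follow from Theorem 4.2. ∎

In the model (1), a constraint $\mathbf c^T\mathbf x_t\le\gamma$ therefore holds with probability at least $1-\delta$ if
$$\mathbf c^T\bar{\mathbf x}_t+r(\delta,d)\sqrt{\mathbf c^T\boldsymbol\Sigma_t\mathbf c}\le\gamma .$$
This has the same form as the constraint used with GPR, so a convex formulation for that case remains convex. The multiplier can be computed offline from the one-dimensional integrals (17).

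The guarantee concerns one constraint along a nominal trajectory, whereas the bound in [2] is stated uniformly over the domain. In return it involves no covering number. At one step and for the same multiplier, a coordinate box requires the margin $r\|\mathbf a\|_1$, which can exceed $r\|\mathbf a\|_2$ by a factor $\sqrt d$.

## VI. Examples

### A. Two Standard Deviations

The global model simulated in [2] has $\nu_0=5$ and $n=200$, so $\nu=205$ and $r_\nu<1.75$. With these parameters, mixing any number of outputs over any horizon in (1) never increases the risk of a two-standard-deviation margin beyond its single-output value.

For one-step prediction with their ten-neighbor local model, $\nu=15$ and $r_\nu=\sqrt{13/3}<2.09$. At $r=2$, Theorem 4.2 shows that only $j=1$ and $j=2$ need to be compared.

### B. Between the Two Regimes

For $\nu=8$, direct integration gives
$$2p_1(\sqrt3)=1-\frac{43}{27\sqrt3}\approx0.0805,\qquad2p_\infty(\sqrt3)\approx0.0833.$$
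By continuity and Theorem 4.2, $p_1(r)<p_\infty(r)<p^*(r)$ for $r$ slightly above $\sqrt3$. Taking the larger of the Gaussian and Student-t multipliers can therefore fail, and the intermediate values of $j$ in Theorem 4.1 cannot be omitted.

## VII. Conclusion

We determined the worst weights for a sum of independent Student-t errors of given variance. This yields the optimal multiplier for covariance propagation with any TPR prior and at least four observations. The range $2<\nu\le6$ is not covered by our proof. We also do not claim that $r_\nu$ is the smallest threshold beyond which a single output is worst.
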